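# From Best Linear to Best Possible: Minimax Memory in Sequential Error Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

A detector that monitors a reasoning trace must judge the current state from noisy, correlated verifier scores. Recent work determines the best linear combination of these scores when the state is a binary Markov chain and only two conditional moments of the noise are known. We ask whether any nonlinear detector has a better guarantee. For a symmetric chain, the answer is no whenever the noise covariance is a mixture of geometric components, none more persistent than the state. For every trace length and noise level, we construct an admissible noise under which the linear filter is exactly the Bayes posterior mean. The linear filter is therefore minimax among all detectors in squared error and in signal-to-noise ratio (SNR). Neither the persistence condition nor symmetry can be dropped, and both are asymptotically sharp for slowly switching states. For arbitrary chains and mixtures, we determine the long-trace minimax risk up to constants depending only on class prevalence. It is the linear risk for a modified noise, in which each slow component is discounted by its correlation time. Linear memory is thus within a universal factor of optimal when the noise is faster than the state, and can lose an unbounded factor when the noise is slower.

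## 1 Introduction

A verifier reads a language model's solution one step at a time and reports a score for each step. To flag errors during generation, a detector must turn the scores seen so far into a judgment about the present. Past scores can help in two ways: they carry evidence about a persistent reasoning state, and they reveal persistent scoring errors.

Anonymous (2027) analyzes this tradeoff for a binary Markov state with persistence $\nu$ and noise with persistence $\alpha$. The noise is specified only by its mean and covariance given the state path. The best linear detector adds history if $\alpha<\nu$, subtracts it if $\alpha>\nu$, and discards it if $\alpha=\nu$. That analysis leaves open whether the detector should be linear at all.

There is good reason to expect that it should not be. For a chain that switches with small probability $\lambda$ and is observed in Gaussian white noise, the Bayes filter has squared error $O(\lambda\log(1/\lambda))$ (Khasminskii & Zeitouni, 1996). The best linear filter has squared error of order $\sqrt\lambda$. The usual robustness argument for linear filters does not apply either. It lets an adversary make the state and noise jointly Gaussian, whereas here the state is binary and its law is known.

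We ask: *given the law of the chain and the conditional moments of the noise, what is the best guarantee that any detector can offer?*

Our main result gives the exact answer for symmetric chains with fast noise. There is a noise with the prescribed moments, conditional on every state path, under which the posterior probability of error is an affine function of the scores. Knowing the entire binary state process then gives no worst-case advantage over knowing its covariance. Slow noise behaves differently, because a nonlinear detector can use earlier state changes to remove drift.

1. **Exact minimaxity.** Theorem 1 shows that the linear filter is minimax among all detectors, for every finite trace and every mixture of noise components no slower than the state.
2. **Sharpness.** Theorem 2 shows that a nonlinear function of two scores beats every linear filter outside these hypotheses, once the state is sufficiently persistent and the scores sufficiently accurate.
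3. **The general minimax risk.** Theorem 3 determines its order for all binary chains and all mixtures, including long-memory noise, and gives a detector that attains it.

## 2 Related Work

**Memory in error detection.** The model and the linear sign law are due to Anonymous (2027), whose optimality results compare linear detectors with one another. With a known emission law, the optimal filter is classical (Wonham, 1964), and Khasminskii & Zeitouni (1996) find its error for slowly switching chains. Zhao et al. (2026) attain the same order with a linear recursion on log-likelihoods. These results use conditionally independent observations with a known distribution. We assume neither.

**Minimax linear estimation.** Linear filters are minimax when the joint law of state and observations is constrained only through second moments (Morris, 1976; Michaeli et al., 2011). Distributionally robust extensions likewise rest on a least favorable Gaussian law (Taşkesen et al., 2025). Fixing the binary chain excludes that law. Moment-based minimax classification (Lanckriet et al., 2002; Farnia & Tse, 2016) has a binary label but no hidden path whose law must be respected. Borisov (2008) studies minimax filtering of Markov chains with uncertain transition and observation parameters.

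**Noise that forces linearity.** The closest idea is that of Akyol et al. (2012; 2013): a noise that makes the conditional mean linear is least favorable. Their matching condition for independent scalar noise asks that a power of the source's characteristic function be a characteristic function. This generally fails for discrete sources. We use the path dependence allowed by the moment model and treat a whole Markov trajectory. Shamai & Verdú (1992) find worst-case noise for a single binary input. Our lower bound for general chains uses noise that imitates the signal, an idea from arbitrarily varying channels (Blackwell et al., 1960). We also use standard M-matrix arguments (Berman & Plemmons, 1994) and the interlacing roots familiar from Wiener–Hopf factorization of exponential mixtures (Rogers, 1983).

## 3 Model and Objective

**State and observations.** Let $S_t\in\{-1,+1\}$ be a stationary Markov chain, with $+1$ denoting error. It moves from $-1$ to $+1$ with probability $\lambda>0$ and back with probability $\varepsilon>0$. Assume $\lambda+\varepsilon<1$ and put

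$$\delta=\lambda+\varepsilon,\qquad \nu=1-\delta,\qquad \pi_+=\lambda/\delta,\qquad \pi_-=\varepsilon/\delta,\qquad v=4\pi_+\pi_-.$$

The scores are $X_t=S_t+\xi_t$ for $0\le t\le n$. A joint law is *admissible* if $S$ is this chain and

$$\mathbb E[\xi\mid S]=0,\qquad \mathbb E[\xi\xi^\top\mid S]=\Gamma=\int T_r\,\eta(dr),\qquad (T_r)_{tu}=r^{|t-u|}.\tag{1}$$

Here $\eta$ is a measure on $[0,1)$ with finite total mass $R>0$, and $0^0=1$. The model of Anonymous (2027) is the *geometric case*: $\eta$ is a point mass at $\alpha$, and $R=2/D$ for observation quality $D$.

An admissible law extends to any larger set of times. Draw the additional states from the chain, regress the additional noise coordinates linearly on the given ones, and add an independent Gaussian remainder.

**Objective.** A detector is any measurable function $\varphi(X_0,\dots,X_n)$. Define

$$V_n(\eta)=\inf_{\varphi}\ \sup_{\text{admissible}}\mathbb E(S_n-\varphi(X))^2,\qquad P_n(\eta)=\min_{\varphi\text{ affine}}\mathbb E(S_n-\varphi(X))^2.$$

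This loss is four times the Brier score. An affine detector has the same risk under all admissible laws, so $V_n\le P_n$. We denote the best affine detector by $U$. Up to scale and offset, it is the Fisher score of Anonymous (2027) at the stationary class weight, and at every class weight when $\lambda=\varepsilon$.

Both risks are nonincreasing in $n$; their limits are $V(\eta)$ and $P(\eta)$. The minimax misclassification probability lies in $[V_n/4,V_n]$. Indeed, a wrong $\pm1$ decision costs $4$, and a real output of the wrong sign costs at least $1$.

**Comparing timescales.** The spectral density of $T_r$ is $f_r(e^{i\omega})$, where

$$f_r(\tau)=\frac{(1-r^2)\tau}{(\tau-r)(1-r\tau)}.$$

Its correlation time is $\vartheta(r)=(1+r)/(1-r)$. The ratio of two such densities is monotone in $\cos\omega$. Evaluating it at $\omega=0,\pi$ gives

$$T_r\succeq\min\left\{\frac{\vartheta(r)}{\vartheta(r')},\frac{\vartheta(r')}{\vartheta(r)}\right\}T_{r'}.\tag{2}$$

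## 4 Minimax Memory

### 4.1 When linear smoothing cannot be improved

**Theorem 1 (Exact minimaxity).** *Assume $\lambda=\varepsilon$ and that $\eta$ is supported on $[0,\nu]$. For every $n\ge0$ there is a finitely supported admissible law under which*

$$\Pr(S_n=1\mid X_0,\dots,X_n)=\frac{1+U}{2}.$$

*Consequently $V_n(\eta)=P_n(\eta)$, and $U$ is minimax among all detectors.*

The same law settles the SNR objective. Here SNR is the difference of the two class means divided by the square root of the average class variance.

**Corollary 1.** *Let $\lambda=\varepsilon$.*

1. *If $\eta$ is supported on $[0,\nu]$, then $U$ maximizes worst-case SNR over all scores, with value $2\sqrt{(1-P_n)/P_n}$. Under the law of Theorem 1, its ROC curve dominates that of every other score.*
2. *In the geometric case with $n\ge1$, some minimax detector ignores history if and only if $\alpha=\nu$.*

*Proof.* For equally likely classes, any score $h$ satisfies $\mathrm{Corr}(h,S_n)^2=\mathrm{SNR}^2/(4+\mathrm{SNR}^2)$. Under the law of Theorem 1 this is at most $\mathrm{Var}\,\mathbb E[S_n\mid X]=1-P_n$. The score $U$ attains that value under every admissible law. The likelihood ratio is $(1+U)/(1-U)$, so the ROC claim is the Neyman–Pearson lemma.

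For the second part, Theorem 1 at $n=0$ shows that the best current-only guarantee is $P_0$, attained by $X_n/(1+R)$. The residual of this detector has covariance $R(\nu^j-\alpha^j)/(1+R)$ with $X_{n-j}$. If $\alpha\ne\nu$, then $V_n\le P_n<P_0$. If $\alpha=\nu$, then $V_n=P_n=P_0$. ∎

**Proof mechanism.** The difficulty is to match a mean and covariance for each of the $2^{n+1}$ paths while keeping the posterior linear. We first pass to the innovations of the state. In these coordinates the noise is negatively correlated, so its covariance dominates a diagonal one that has the same optimal filter.

We then join pairs of paths that agree up to some time and afterward stay constant in opposite states. The two paths of a pair share one possible observation, with posterior odds $(1+U):(1-U)$. These pairs form a tree, and the normal equations determine the observation and weight on each edge. The main step is an induction showing that no path exceeds its covariance budget. The unused budget is placed on the hyperplanes $U=\pm1$, where the state is revealed. Appendices A and B give the proof.

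### 4.2 The boundary for linear optimality

**Theorem 2 (Sharpness).** *Consider the geometric case, with any $\lambda,\varepsilon$. Suppose*

$$1-\alpha<2\max\{\lambda,\varepsilon\}\left(1-\sqrt{8(1-\alpha)}\right).\tag{3}$$

*Then there are $\gamma,R_0>0$ such that $V_n\le(1-\gamma)P_n$ for all $R\le R_0$ and $n\ge1$. A detector using only $X_{n-1}$ and $X_n$ achieves this bound.*

For a symmetric chain, $2\lambda=1-\nu$. Any fixed ratio $(1-\alpha)/(1-\nu)<1$ therefore satisfies (3) once $\nu$ is close to one. In this limit, the boundary between adding and subtracting history is also the boundary for minimaxity at all noise levels.

At $\alpha=\nu$, any fixed ratio $\lambda/\varepsilon\ne1$ likewise satisfies (3) once $\nu$ is close to one. Symmetry is therefore needed too. The detector moves the current score toward the state suggested by a large recent jump (Appendix C).

### 4.3 All chains and all timescales

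Define $\eta^\flat$ by keeping the part of $\eta$ on $[0,\nu]$ and replacing the rest by a point mass at $\nu$ of size

$$\int_{(\nu,1)}\frac{\vartheta(\nu)}{\vartheta(r)}\,\eta(dr).$$

**Theorem 3 (The general minimax risk).** *There is a universal constant $C$ such that, for all $\lambda,\varepsilon$ and $\eta$,*

$$\frac{P(\eta^\flat)}{200}\le V(\eta)\le\frac{C}{\min\{\pi_+,\pi_-\}^3}\,P(\eta^\flat).\tag{4}$$

*The lower bound holds for all detectors under a single stationary noise that is independent of the state. If $\lambda=\varepsilon$, then also $V_n(\eta)\ge P_n(\eta^\flat)$ for every $n$.*

If $\eta$ is supported on $[0,\nu]$, this gives $P/200\le V\le P$ for every chain, however unbalanced. For slower noise, the attaining detector first applies the linear filter designed for $\eta^\flat$. It then looks backward until the filtered score differs substantially from its present value, and reports the sign of that difference (Appendix D).

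## 5 Examples

**Two scores.** Take $\lambda=\varepsilon=1/4$, white noise with $R=1$, and $n=1$. Then $U=(2X_0+7X_1)/15$. The construction assigns the following conditional probabilities; the other two paths follow by changing signs.

| Path | $X=(0,0)$ | $X=(6/5,-3/10)$ | Remaining mass |
|---|---|---|---|
| $(+,+)$ | $8/45$ | $100/441$ | on $U=1$ |
| $(+,-)$ | $0$ | $100/153$ | on $U=-1$ |

These paths have prior probabilities $3/8$ and $1/8$. At $(6/5,-3/10)$ the posterior odds are $51:49$, in agreement with $U=1/50$.

**The cost of an unknown noise law.** For a symmetric chain in white noise, the stationary Riccati equation is $\nu^2P^2+(1-\nu^2)[(1+R)P-R]=0$. Theorem 1 gives

$$V=P\sim2\sqrt{\lambda R}\qquad(\lambda\to0,\ R\text{ fixed}).$$

The Gaussian rate $\lambda\log(1/\lambda)$ thus cannot be guaranteed from conditional moments, for squared error or for misclassification.

**The cost of linearity.** In the geometric case with $\alpha>\nu$, we have $P(\eta^\flat)=vR'/(v+R')$ with $R'=R\vartheta(\nu)/\vartheta(\alpha)$. At fixed prevalence,

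$$V\asymp\min\left\{1,\ R\,\frac{1-\alpha}{1-\nu}\right\}.$$

By contrast, $P\sim R$ as $R\to0$, by (13) below. For accurate scores, linear cancellation therefore loses a factor of order $(1-\nu)/(1-\alpha)$, which is unbounded.

## 6 Discussion and Conclusion

Relative persistence governs the value of nonlinearity as well as the sign of memory. With fast noise and a symmetric state, any improvement on the linear guarantee requires information beyond conditional moments. With slow noise, those same moments can support a much better nonlinear detector.

The exact least favorable law depends on the state path and the decision time. With stationary, state-independent noise we prove only the constant-factor bound, and its constant is not optimized. Theorems 1 and 2 leave a band above $\alpha=\nu$ undecided, of width $O((1-\nu)^{3/2})$. Corollary 1 shows that no score has a higher AUROC than $U$ under every admissible law; it does not show that $U$ maximizes worst-case AUROC. All results assume a stationary chain, and we make no empirical claim about particular verifiers.

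## A The linear filter in innovation coordinates

Appendices A and B assume the hypotheses of Theorem 1. Thus $\nu=1-2\lambda$, and we set $q=1-\nu^2=4\lambda(1-\lambda)$. The coordinate vectors are $\mathbf e_t$.

### A.1 Notation and statement

Write $U=a^\top X$, and let $x_t=\mathbb E[(S_n-U)S_t]$. The normal equations are

$$x=T_\nu(\mathbf e_n-a)=\Gamma a.\tag{5}$$

Define $W$ by $(Wy)_0=y_0$ and $(Wy)_t=y_t-\nu y_{t-1}$. The coordinates of $WS$ are uncorrelated, with variances $q_0=1$ and $q_t=q$ for $t\ge1$. Put $Z=WX$ and $\Omega=W\Gamma W^\top$. Define $A_t$, $K_t$ and $g_t$ by

$$U=\sum_{t=0}^nA_tZ_t,\qquad A_t=\nu^{n-t}K_t,\qquad g_t=1-K_t,$$

and set

$$m_t=\sum_{j\le t}\nu^{2(t-j)}q_jg_j,\qquad p_t=m_t/g_t.$$

Since $S_t=\sum_{j\le t}\nu^{t-j}(WS)_j$, we have $x_t=\nu^{n-t}m_t$.

**Lemma 1.** *(a) $\Omega_{tu}\le0$ for $t\ne u$. (b) $0<g_0\le\dots\le g_n<1$. (c) $1=p_0\ge p_1\ge\dots\ge p_n$.*

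### A.2 Signs

For $u>t\ge1$, the $(u,t)$ entry of $WT_rW^\top$ is $-(\nu-r)(1-\nu r)r^{u-t-1}$. For $t=0$ the factor $1-\nu r$ is absent. Integrating over $r\le\nu$ proves (a).

The inverse of $T_\nu$ is given by

$$(T_\nu^{-1}y)_t=\big[(1+\nu^2)y_t-\nu y_{t-1}-\nu y_{t+1}\big]/q,\qquad y_{-1}:=\nu y_0,\quad y_{n+1}:=\nu y_n.\tag{6}$$

For $t\ne u$, the $(t,u)$ entry of $T_\nu^{-1}T_r$ is therefore $-(\nu-r)(1-\nu r)r^{|t-u|-1}/q$, with the factor $1-\nu r$ absent if $t\in\{0,n\}$.

Thus $L=T_\nu^{-1}\Gamma$ has nonpositive off-diagonal entries. Its eigenvalues are positive, since it is a product of two positive definite matrices. For large $\kappa$, the matrix $\kappa I-L$ is nonnegative with spectral radius below $\kappa$. By (5),

$$a=(I+L)^{-1}\mathbf e_n=\sum_{k\ge0}\frac{(\kappa I-L)^k\mathbf e_n}{(1+\kappa)^{k+1}}\ge0,\qquad a_n>0.$$

We have $a_n=K_n$ and $a_t=\nu^{n-t}(K_t-K_{t+1})$ for $t<n$. Hence $g_0\le\dots\le g_n<1$.

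Finally, $\nu^ng_0=(\Gamma a)_0$. If $\eta$ charges $(0,\nu]$, this is at least $\Gamma_{0n}a_n>0$. Otherwise $\Gamma=RI$, and the entries of $\kappa I-L$ next to the diagonal are positive, so the series gives $a_0>0$. This proves (b).

### A.3 Log-convexity

We have $p_0=1$ and $p_1=\nu^2g_0/g_1+q\le1$. For $t\ge1$, the recursion $m_t=\nu^2m_{t-1}+qg_t$ gives $q/p_t=1-\nu x_{t-1}/x_t$. Part (c) therefore follows once we show, for $n\ge2$, that

$$x_t^2\le x_{t-1}x_{t+1}\qquad(0<t<n).$$

The vector $x$ is continuous in $\Gamma$. We may thus assume that $\eta$ has masses $\eta_i>0$ at finitely many points $0<r_1<\dots<r_d<\nu$. We show that $x$ is then a nonnegative combination of positive geometric sequences, which gives the inequality by Cauchy–Schwarz.

By (5), $x$ is the unique solution of $x+\Gamma T_\nu^{-1}x=\Gamma\mathbf e_n$. For $y_t=\tau^t$, formula (6) and geometric summation give

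$$(T_rT_\nu^{-1}y)_t=\frac{f_r(\tau)}{f_\nu(\tau)}\tau^t+\frac{\nu-r}{q}\left[\frac{1-\nu\tau}{\tau-r}\,r^t-\frac{(\nu-\tau)\tau^n}{1-r\tau}\,r^{n-t}\right].\tag{7}$$

Set $r_{d+1}=\nu$. On each interval $(r_k,r_{k+1})$, the function $f_\nu+\sum_i\eta_if_{r_i}$ runs from $+\infty$ to $-\infty$. Choose a root $\tau_k$ there, and try

$$x_t=\sum_{k=1}^d\frac{\beta_k\tau_k^{n-t}+\gamma_k\tau_k^t}{1-\nu\tau_k}.$$

Apply (7) and its time reversal. The terms in $\tau_k^t$ and $\tau_k^{n-t}$ cancel by the choice of roots. Put $c_k=\tau_k^{n-1}(\nu-\tau_k)/(1-\nu\tau_k)\in(0,1)$. The remaining terms match if, for every $i$,

$$\sum_k\frac{\gamma_k}{\tau_k-r_i}=\sum_k\frac{c_k\beta_k}{\tau_k^{-1}-r_i},\qquad \sum_k\frac{\beta_k}{\tau_k-r_i}=\frac q{\nu-r_i}+\sum_k\frac{c_k\gamma_k}{\tau_k^{-1}-r_i}.\tag{8}$$

For $w>\tau_d$, define a vector $h(w)$ by the partial fraction expansion

$$\frac{C_w\prod_i(r_i-z)}{(w-z)\prod_k(\tau_k-z)}=\frac1{w-z}-\sum_k\frac{h_k(w)}{\tau_k-z},\qquad C_w=\prod_k\frac{w-\tau_k}{w-r_k}>0.$$

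Interlacing gives $h_k(w)>0$. Letting $z\to\infty$ gives $\sum_kh_k(w)=1-C_w<1$. Setting $z=r_i$ gives $\sum_kh_k(w)/(\tau_k-r_i)=1/(w-r_i)$.

Let $B$ have $k$th column $c_kh(\tau_k^{-1})$. It is nonnegative with column sums below one. Hence

$$\beta=q(I-B^2)^{-1}h(\nu),\qquad\gamma=B\beta$$

are nonnegative. They satisfy $\beta=qh(\nu)+B\gamma$ and therefore solve (8). This proves Lemma 1. ∎

## B Construction of the least favorable law

The numbers $K_t,g_t,m_t,p_t$ remain those of the fixed horizon $n$. We use only Lemma 1 and the normal equations.

### B.1 Partial filters

For $0\le t\le n$ and $z\in\mathbb R^{t+1}$, define

$$U_t(z)=\sum_{j\le t}\nu^{t-j}K_jz_j,\qquad b_t=(\nu^{t-j}q_jg_j)_{j\le t},\qquad\sigma_t^2=q_tg_t/K_t.$$

Let $M_t=\mathrm{diag}(1,\sigma_0^2,\dots,\sigma_t^2)$. Inner products and norms on $\mathbb R^{t+2}$ are taken with respect to $M_t^{-1}$. By Lemma 1(b),

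$$K_tm_t\le U_t(b_t)\le m_t.\tag{9}$$

For a path $s=(s_0,\dots,s_t)$ with probability $\pi(s)$, put

$$e(s)=1-s_tU_t(Ws),\qquad y(s)=e(s)/g_t.$$

If $s$ ends at time $t-1$, let $s^=$ and $s^\times$ be its extensions that repeat and reverse the last state. Then

$$e(s^=)=(1-\nu)g_t+\nu e(s),\qquad e(s^\times)=(1+\nu)g_t-\nu e(s).$$

Let $\theta_t=\nu g_{t-1}/g_t\in(0,\nu]$, so that $p_t=\nu\theta_tp_{t-1}+q$. Lemma 1(c) gives

$$p_t\ge\frac q{1-\nu\theta_t}.\tag{10}$$

Every path ending at time $t$ also satisfies

$$y(2-y)\ge p_t,\qquad\text{and hence }0<y<2.\tag{11}$$

Indeed, $y=p_0=1$ at time zero. For either extension $s'$ of $s$, Cauchy–Schwarz and induction give

$$(1-y(s'))^2=\big[\nu-\theta_t+\theta_t(1-y(s))\big]^2\le\nu\big[\nu-\theta_t+\theta_t(1-p_{t-1})\big]=1-p_t.$$

### B.2 Links between paths

A *link* $i$ at level $t$ joins two paths that end at time $t$ in opposite states. It has a weight $w_i>0$ and a point $z_i\in\mathbb R^{t+1}$. At level zero there is one link, joining the two paths, with weight $g_0/2$ and point $0$. Level $t$ is obtained from level $t-1$ as follows.

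1. Extend each link. Both endpoints repeat their last state, the point becomes $(z_i,0)$, and the weight becomes $\nu w_i$.
2. For each path $s$ ending at time $t-1$, add a link between $s^=$ and $s^\times$ with
$$w=\pi(s^\times)e(s^\times),\qquad z=Ws^\times+s_{t-1}\,b_t/e(s^\times).$$

Viewed from an endpoint $s$ at level $t$, a link has the data

$$F_i=w_i/\pi(s),\qquad u_i=s_tU_t(z_i),\qquad\psi_i=(1,\ z_i-Ws).$$

**Lemma 2.** *For every level $t$ and path $s$, with sums over the links at $s$:*

*(i) $\sum_iF_i\psi_i=(e(s),-s_tb_t)$.*

*(ii) $|u_i|<1$ for every $i$, and $\sum_iF_i/(1+u_i)\le g_t/K_t$.*

*(iii) $Q_s(c):=\sum_iF_i(1-u_i)c_i^2-\big\|\sum_ic_iF_i\psi_i\big\|^2\ge0$ for every real vector $c$.*

*Proof.* Whenever (i) holds,

$$\Big\langle\psi_i,\sum_jF_j\psi_j\Big\rangle=e(s)-s_tU_t(z_i-Ws)=1-u_i.$$

It follows that $Q_s$ is unchanged when a constant is added to all the $c_i$. In particular, (i) implies (iii) at a path with only one link.

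At level zero, $F=g_0$, $u=0$ and $\psi=(1,-s_0)$, so all claims hold. Suppose they hold for a path $s$ at level $t-1$. By sign symmetry, take $s_{t-1}=1$. Abbreviate $g=g_t$, $K=K_t$, $\theta=\theta_t$, $e=e(s)$ and $y=y(s)$. Put

$$e_*=e(s^\times),\qquad y_*=e_*/g=1+\nu-\theta y.$$

**The path $s^\times$.** Its only link is the new one, with $F=e_*$ and $\psi=(1,b_t/e_*)$. This gives (i), and hence (iii). Moreover $u=1-e_*-U_t(b_t)/e_*<1$. By (9) and (11),

$$1+u\ge2-gy_*-p_t/y_*\ge y_*-gy_*=Ky_*.$$

This proves (ii).

**The path $s^=$, part (i).** Let $\rho=\nu/(1-\lambda)$. Each old link $(F_i,u_i,\psi_i)$ becomes $(\rho F_i,\ \nu u_i,\ (\psi_i,-2\lambda))$. The new link has

$$F_*=\frac{\lambda e_*}{1-\lambda},\qquad\psi_*=\Big(1,\frac{b_t}{e_*}-2\mathbf e_t\Big),\qquad1+u_*=e_*+\frac{U_t(b_t)}{e_*}\ge\frac{Kp_t}{y_*},$$

where the inequality uses (9). Since $\sum_iF_i=e$ and $b_t=(\nu b_{t-1},qg)$, the sum in (i), multiplied by $1-\lambda$, is

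$$\nu\,(e,\,-b_{t-1},\,-2\lambda e)+\lambda\,(e_*,\,\nu b_{t-1},\,qg-2e_*)=(1-\lambda)\,(e(s^=),\,-\nu b_{t-1},\,-qg).$$

Here we used $\nu e+e_*=2(1-\lambda)g$. This proves (i).

**Part (ii).** We have $|\nu u_i|<1$. Also $|u_*|<1$, because $-u_*$ is the value at $s^\times$.

With $\phi_i=1/(1+u_i)$, the quantity $1/(1+\nu u_i)=\phi_i/(\nu+(1-\nu)\phi_i)$ is increasing and concave in $\phi_i$. By induction, the $F$-weighted mean of the $\phi_i$ is at most $1/(K_{t-1}y)\le1/(Ky)$. Put $k=\nu y+1-\nu\in(0,2)$. Jensen's inequality gives

$$\sum_i\frac{F_i}{1+\nu u_i}\le\frac e{\nu Ky+1-\nu}\le\frac e{Kk}.$$

Using $\nu e=\theta gy$ and (10), we obtain

$$\sum_i\frac{\rho F_i}{1+\nu u_i}+\frac{F_*}{1+u_*}\le\frac gK\cdot\frac{G(\theta)}{1-\lambda},\qquad G(\theta)=\frac{\theta y}k+\frac{(1+\nu-\theta y)^2(1-\nu\theta)}{2(1+\nu)}.$$

The function $G$ is convex on $[0,\nu]$, because its second term is a product of three positive decreasing affine functions. At the endpoints,

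$$G(0)=1-\lambda,\qquad G(\nu)=1-\lambda-\frac{\lambda(2-k)(1-k)^2}k\le1-\lambda.$$

Thus $G(\theta)\le1-\lambda$, which proves (ii).

**Part (iii).** By shift invariance, set the coefficient of the new link to zero. Then

$$Q_{s^=}(c)=\rho\sum_iF_i(1-\nu u_i)c_i^2-\rho^2\Big\|\sum_ic_iF_i\psi_i\Big\|^2-\frac{4\lambda^2\rho^2}{\sigma_t^2}\Big(\sum_ic_iF_i\Big)^2.$$

Apply (iii) at $s$, together with the identities

$$1-\nu u-\rho(1-u)=\frac{\lambda(1+\nu u)}{1-\lambda},\qquad\frac{4\lambda^2}{\sigma_t^2}=\frac{\lambda K}{(1-\lambda)g}.$$

The result is

$$Q_{s^=}(c)\ge\frac{\rho\lambda}{1-\lambda}\left[\sum_iF_i(1+\nu u_i)c_i^2-\frac{\rho K}g\Big(\sum_ic_iF_i\Big)^2\right].$$

The bracket is nonnegative by Cauchy–Schwarz, since part (ii) gives $\sum_i\rho F_i/(1+\nu u_i)\le g/K$. ∎

### B.3 Proof of Theorem 1

**A diagonal covariance lies below $\Omega$.** In innovation coordinates the normal equations read

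$$(\Omega A)_t=\nu^{n-t}q_tg_t=\sigma_t^2A_t.$$

So $\Omega'=\Omega-\mathrm{diag}(\sigma_t^2)$ annihilates the positive vector $A$. By Lemma 1(a), for every $z$,

$$z^\top\Omega'z=\sum_{t<u}|\Omega_{tu}|A_tA_u\Big(\frac{z_t}{A_t}-\frac{z_u}{A_u}\Big)^2\ge0.\tag{12}$$

**The links fit within this covariance.** Fix a path $s$ at level $n$, and put

$$N=\sum_i\frac{F_i}{1-u_i}\psi_i\psi_i^\top,\qquad\ell=(e(s),-s_nA).$$

Then $\ell^\top(1,z-Ws)=1-s_nU_n(z)$ for every $z$. Lemma 2(i) gives $N\ell=\sum_iF_i\psi_i=M_n\ell$.

Lemma 2(iii) says that the matrix with columns $\sqrt{F_i/(1-u_i)}\,M_n^{-1/2}\psi_i$ has Euclidean operator norm at most one. Equivalently, $N\preceq M_n$. Together with (12), this shows that

$$E:=\mathrm{diag}(1,\Omega)-N\quad\text{satisfies}\quad E\succeq0,\qquad E\ell=0.$$

**The remainder is a moment matrix.** Let $\mu=1-\sum_iF_i/(1-u_i)\ge0$ be the top-left entry of $E$. We claim that $\mu>0$.

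The last coordinate of $W^{-1}z_i$ lies in $(-1,1)$ for every link. It is $0$ for the initial link. For a new link it is $\pm(1-p_t/y_*)$, which lies in $(-1,1)$ by (11). Each extension multiplies it by $\nu$. Hence the last coordinate of $W^{-1}z_i-s$ has the strict sign of $-s_n$ for every link at $s$.

If $\mu$ were zero, the whole first row of $E\succeq0$ would vanish. That would give $\sum_iF_i(z_i-Ws)/(1-u_i)=0$, a contradiction.

Every mean and positive semidefinite covariance can be realized with finite support. Therefore $E/\mu$ is the second-moment matrix of $(1,\omega)$ for some finitely supported random vector $\omega$. Since $\ell^\top E\ell=0$, we have $U_n(Ws+\omega)=s_n$ almost surely.

**The law.** Given $S=s$, let $Z=z_i$ with probability $F_i/(1-u_i)$ for each link at $s$. With the remaining probability $\mu$, let $Z=Ws+\omega$. Set $X=W^{-1}Z$. The conditional second-moment matrix of $(1,Z-Ws)$ is $N+E=\mathrm{diag}(1,\Omega)$, so the law is admissible.

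The joint probability that link $i$ is selected and $S_n=\pm1$ is $w_i/(1\mp U_n(z_i))$. Given that link $i$ is selected, $S_n$ therefore has mean $U_n(z_i)=U$. If no link is selected, $S_n=U$. Averaging over these cases gives $\mathbb E[S_n\mid X]=U$.

Every detector has risk at least $P_n$ under this law, so $V_n=P_n$. ∎

## C Proof of Theorem 2

**A linear lower bound.** By (2), there is a $\kappa$ independent of $n$ and $R$ such that $vT_\nu\succeq\Gamma/(\kappa R)$. The error covariance of the best affine estimate of $S$ is

$$\big((vT_\nu)^{-1}+\Gamma^{-1}\big)^{-1}\succeq\Gamma/(1+\kappa R).$$

The detector $X_n$ has risk $R$. Hence

$$\frac R{1+\kappa R}\le P_n\le R.\tag{13}$$

It suffices to find a detector whose worst-case risk is at most $(1-\gamma')R$ for a fixed $\gamma'>0$.

**The detector.** Exchange the labels if necessary so that $\lambda\ge\varepsilon$. Let $\bar x$ be $X_n$ clipped to $[-1,1]$. For $c\in(0,1)$, define

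$$\varphi=\bar x+cw(1-\bar x),\qquad w=\min\{1,\ (X_n-X_{n-1})_+^2/4\}.$$

Put $\beta=1-\alpha$ and $\Delta=\xi_n-\xi_{n-1}$, so that $\mathbb E[\Delta^2\mid S]=2\beta R$. Also put $d=|\bar x-S_n|\le\min\{|\xi_n|,2\}$.

If $S_n=-1$, then $w\le\Delta^2/4$. Cauchy–Schwarz gives

$$(\varphi+1)^2=\big((1-cw)d+2cw\big)^2\le d^2+\frac{4cw}{2-cw}\le\xi_n^2+\frac{c\Delta^2}{2-c}.$$

If $S_n=1$, then $|\varphi-1|=(1-cw)d\le|\xi_n|$. If in addition $S_{n-1}=-1$, then $1-w\le|\Delta|$, so

$$|\varphi-1|\le(1-c)|\xi_n|+2c|\Delta|.$$

This last event has probability $\pi_-\lambda$. Apply Minkowski's inequality conditionally on it. Under every admissible law,

$$\frac{\mathbb E(S_n-\varphi)^2}R\le1+\pi_-\frac{2\beta c}{2-c}-\pi_-\lambda\Big[1-\big(1-c+c\sqrt{8\beta}\big)^2\Big].$$

The right side equals one at $c=0$. Its derivative there is $\pi_-[\beta-2\lambda(1-\sqrt{8\beta})]$, which is negative by (3). A small fixed $c$ completes the proof. ∎

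## D Proof of Theorem 3

Let $\Gamma^\flat$ be the covariance associated with $\eta^\flat$. By (2), $\Gamma\succeq\Gamma^\flat$. Put $m=\lfloor1/\delta\rfloor$. Since $1-1/m\le\nu<m/(m+1)$,

$$m\delta\le1,\qquad\nu^m\le\tfrac12,\qquad\nu^{m-1}\ge\tfrac13.$$

### D.1 The upper bound

**Differences suppress slow noise.** For $|z|=1$,

$$|1-rz|^2\ge\tfrac14(1+r)^2|1-z|^2,$$

$$|1-z^m|^2|1-\nu z|^2=|1-z^m|^2\big(\delta^2+\nu|1-z|^2\big)\le(1+4\nu)|1-z|^2.$$

Consequently

$$|1-z^m|^2f_r(z)\le\frac{4(1+4\nu)}{(1+\nu)^2}\frac{\vartheta(\nu)}{\vartheta(r)}f_\nu(z)\le6\frac{\vartheta(\nu)}{\vartheta(r)}f_\nu(z).$$

Use this for $r>\nu$, and use $|1-z^m|^2\le4$ for $r\le\nu$. Since $|1-z^{jm}|\le j|1-z^m|$, we obtain

$$|1-z^{jm}|^2\int f_r(z)\,\eta(dr)\le6j^2\int f_r(z)\,\eta^\flat(dr).\tag{14}$$

**The detector.** Fix integers $L,I\ge1$ and take $n\ge L+Im$. Let $Y_t$ be the optimal affine filter for $\eta^\flat$ applied to $X_{t-L},\dots,X_t$. Find the first $j\le I$ with $|Y_n-Y_{n-jm}|>1$, and output the sign of that difference. If there is no such $j$, output $1$.

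Write $Y_t=S_t+\zeta_t+\chi_t$, where $\chi_t$ is the filtered noise and $\zeta_t$ depends only on states up to time $t$. Put $P^\flat=P_L(\eta^\flat)$. This risk is the sum of $\mathbb E\zeta_t^2$ and the filter's noise variance under $\Gamma^\flat$. By (14),

$$\mathbb E\zeta_t^2\le P^\flat,\qquad\mathbb E[(\chi_n-\chi_{n-jm})^2\mid S]\le6j^2P^\flat.$$

Let $J$ be the first $j\ge1$ with $S_{n-jm}\ne S_n$. The detector is correct provided that $J\le I$, that $|\zeta_n|<1/3$, and that

$$|\zeta_{n-jm}|<\tfrac13\quad\text{and}\quad|\chi_n-\chi_{n-jm}|<\tfrac13\qquad\text{for all }j\le J.$$

From either state, the chain is in the other state $m$ steps later with probability at least $\gamma=\min\{\pi_+,\pi_-\}/2$. Hence $\{J\ge j\}$ has probability at most $(1-\gamma)^{j-1}$, even conditionally on the states up to time $n-jm$. By Chebyshev's inequality, the error probability is at most

$$(1-\gamma)^I+9P^\flat\Big[1+\sum_{j\ge1}(1-\gamma)^{j-1}(1+6j^2)\Big].$$

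The bracket is at most $14\gamma^{-3}$. Multiplying by four and letting $I,L\to\infty$ proves the upper bound in (4).

### D.2 The lower bound

**Choosing a timescale.** Exchange the labels if necessary so that $\lambda\le\varepsilon$. For $b\in[\delta,1]$, put

$$N(b)=\int\min\Big\{1,\frac b{1-r}\Big\}\,\eta^\flat(dr).$$

With $\rho=1-b$, the filter $b\sum_{j\ge0}\rho^jX_{n-j}$ has risk under $\eta^\flat$ equal to

$$\frac{2v\delta\rho^2}{(1+\rho)(1-\rho\nu)}+\int\frac{b(1+r\rho)}{(1+\rho)(1-r\rho)}\,\eta^\flat(dr)\le\frac{v\delta(1-b)}b+N(b).$$

Truncation shows that this bounds $P(\eta^\flat)$. The best constant detector also gives $P(\eta^\flat)\le v$.

Choose $b=1$ if $N(1)\le v\delta$. Otherwise choose $b=\delta$ if $N(\delta)\ge v$. In the remaining case, choose $b$ with $N(b)=v\delta/b$, which exists by continuity. In every case,

$$h:=\tfrac14\min\{v\delta/b,\ N(b)\}\ge P(\eta^\flat)/8,\qquad h\le\tfrac14,\qquad mbh\le\tfrac14.$$

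For $r<1-b$, inequality (2) gives $T_r\succeq\frac b{2(1-r)}T_{1-b}$. Hence there is a probability measure $\mu$ on $[1-b,\nu]$ such that, on every window,

$$\Gamma\succeq\Gamma^\flat\succeq\tfrac12N(b)\int T_r\,\mu(dr)\succeq2h\int T_r\,\mu(dr).$$

**The noise.** Toss a fair coin. On heads, draw $r\sim\mu$ and let $\xi$ be the following stationary Markov chain. At each step it keeps its value with probability $r$. Otherwise it redraws from the law with mass $h/2$ at each of $\pm2$ and mass $1-h$ at $0$. Its covariance is $4hT_r$.

On tails, let $\xi$ be centered stationary Gaussian with covariance $2\Gamma-4h\int T_r\,\mu(dr)$. Take everything independent of $S$. The resulting noise is stationary and admissible.

**Indistinguishable events.** Take $n\ge m$; a detector on a shorter trace is a special case. Condition on heads and on $r$. For $1\le k\le m$, consider two events, both requiring $(S_{n-k},\xi_{n-k})=(-1,0)$. On $E_k$, we have $(S_t,\xi_t)=(1,0)$ at the last $k$ times. On $E'_k$, we have $(S_t,\xi_t)=(-1,2)$ at those times.

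These $2m$ events are disjoint. By the Markov property, $X$ has the same conditional law on $E_k$ and on $E'_k$. Their probabilities satisfy

$$\Pr(E_k)\ge\pi_-\lambda(1-\varepsilon)^{k-1}(1-h)(1-bh)^k\ge\frac{v\delta}4\cdot\frac13\cdot\frac9{16}=\frac{3v\delta}{64},$$

$$\Pr(E'_k)\ge\pi_-(1-\lambda)^k(1-h)\frac h2(1-r)r^{k-1}\ge\frac{3h}{32}(1-r)r^{k-1}.$$

The second line uses $\pi_-\ge1/2$ and $m\lambda\le1/2$. Since $h(1-r)\le hb\le v\delta/4$, the second lower bound also bounds $\Pr(E_k)$ from below.

Every real $\varphi$ satisfies $(1-\varphi)^2+(1+\varphi)^2\ge2$. Sum over $k$, use $r^m\le\nu^m\le1/2$, and include the probability of heads. Every detector has risk at least

$$\frac12\cdot2\cdot\frac{3h}{32}\cdot\frac12=\frac{3h}{64}\ge\frac{P(\eta^\flat)}{200}.$$

### D.3 The symmetric refinement

Let $\lambda=\varepsilon$, and start from the law of Theorem 1 for $\eta^\flat$. With an independent probability $\gamma>0$, add independent centered noise of covariance $(\Gamma-\Gamma^\flat)/\gamma$. The resulting law is admissible for $\eta$, and every detector has risk at least $(1-\gamma)P_n(\eta^\flat)$ under it. Letting $\gamma\to0$ gives $V_n(\eta)\ge P_n(\eta^\flat)$. ∎
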